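\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\EX}{\mathbb{E}_{\theta}}
\newcommand{\prob}{\mathbb{P}_{\theta}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the asymptotic normality of a regularised\\
estimator of the tail index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ocran, Minkah, Kallah-Dagadu and Doku-Amponsah stated that their regularised
weighted least squares estimator of the tail index $\gamma$ is asymptotically
$N(0,\gamma^2)$. We give a short proof, which compares the estimator directly
with the Hill estimator. It needs no large deviations, no Lyapunov condition
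and no moment assumption on the estimator of the second-order parameter.
The original statement leaves the penalty unspecified, and it is false for
every fixed finite penalty. We prove it, with no added hypothesis, for the
optimal penalty derived by those authors and for its average over the random
weights. We also prove it for every diverging penalty, and for the estimated
optimal penalty under a condition that cannot be omitted.

\medskip\noindent
\textbf{Keywords and Phrases}: Tail index; Hill estimator; log-spacings;
ridge regression; summation by parts; central limit theorem.

\smallskip\noindent
\textbf{MSC 2010}: 62G32, 62G20, 60F05.
\end{abstract}

\section{Introduction}

Large insurance claims and financial losses are commonly modelled by a
distribution $F$ of Pareto type. This means that the tail quantile function
$U(t)=F^{\leftarrow}(1-1/t)$ has the form
\begin{equation}\label{E1}
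 U(t)=t^{\gamma}\ell(t),
\end{equation}
where $\ell$ varies slowly and $\gamma>0$ is the tail index. Let
$X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an i.i.d.\ sample from
$F$. Inference on $\gamma$ uses the top $k+1$ of them, where $k=k(n)$ satisfies
\begin{itemize}
 \item \textbf{Assumption 1:} $k\to\infty$.
 \item \textbf{Assumption 2:} $k/n\to0$.
\end{itemize}
The benchmark is the estimator of Hill \cite{Hill},
\[
 \hat\gamma^H_k=\frac1k\sum_{j=1}^k\log\frac{X_{n-j+1,n}}{X_{n-k,n}},
\]
whose asymptotic variance is $\gamma^2$. Its bias can be removed by regression,
at the price of raising the variance to $\gamma^2(1-\rho)^2/\rho^2$, where
$\rho$ is the second-order parameter \cite{BDGS,GM}. Buitendag, Beirlant and
de Wet \cite{BBW} moved between these two estimators by means of a ridge
penalty. Beirlant, Maribe and Verster \cite{BMV} studied a similar shrinkage
for the extended Pareto likelihood, and found that the optimally tuned
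estimator follows the Hill estimator when the bias is small.

Ocran, Minkah, Kallah-Dagadu and Doku-Amponsah \cite{OMKD} added random weights
to the ridge estimator. Their main result \cite[Theorem 3]{OMKD} asserts that
the new estimator has the same limit law as the Hill estimator. The argument
goes through five lemmas, the G\"artner--Ellis theorem and Lyapunov's theorem,
and it treats the log-spacings as exactly independent and exponential.

In this paper, we obtain that limit from two elementary lemmas, working with
the true log-spacings. The limit law comes from the classical central limit
theorem, and the error terms are bounded by Kolmogorov's inequality. No result
of \cite{OMKD} is used. The same proof shows that the assertion cannot hold for
an arbitrary penalty, so we take care to say which penalties it covers.

\section{Estimation Methods}

We use the standard second-order condition.

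\medskip\noindent
\textbf{Assumption 3:} For some $\rho<0$ and some function $b$ of constant sign,
\[
 \lim_{t\to\infty}\frac{\log\ell(tx)-\log\ell(t)}{b(t)}=\frac{x^\rho-1}{\rho},
 \qquad x>0.
\]
Assumptions 2 and 3 are misprinted in \cite{OMKD}, and we have given their usual
forms. The estimator there is defined only for $\rho<0$.

Write $u_j=j/(k+1)$ and $b_{n,k}=b(n/k)$. The scaled log-spacings
\[
 T_j=j\,(\log X_{n-j+1,n}-\log X_{n-j,n}),\qquad 1\le j\le k,
\]
are non-negative and have average $\hat\gamma^H_k$. Beirlant et al.\
\cite{BDGM,BDGS} approximated them by a regression model with mean
$\gamma+b_{n,k}u_j^{-\rho}$. That model motivates the estimator, but we do not
assume it.

\subsection{The regularised estimator}

Let $\theta_1,\dots,\theta_k$ be i.i.d.\ uniform on $(0,1)$ and independent of
the sample. The symbols $\EX$ and $\prob$ refer to these variables, with the
sample held fixed. A \emph{statistic} is a function of the sample only, possibly
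constant. Given a statistic $\hat\rho<0$ and an exponent $\alpha=\alpha(k)$, put
\[
 W_j=1-\theta_j^{\alpha}u_j,\quad
 \bar W=\frac1k\sum_{j}W_j,\quad
 \tilde W_j=\frac{W_j}{k\bar W},\quad
 C_j=u_j^{-\hat\rho},\quad
 \kappa=\frac{\alpha+1}{2\alpha+1},
\]
and
\begin{align*}
 S_1&=\sum_j\tilde W_jC_j, & S_2&=\sum_j\tilde W_j(S_1-C_j)^2,\\
 \dot S&=\sum_j\tilde W_j^2(S_1-C_j), & \ddot S&=\sum_j\tilde W_j^2(S_1-C_j)^2.
\end{align*}
The estimator of \cite[Eqns.\ (15), (16)]{OMKD} with penalty $\lambda$ is
$\EX\hat\gamma_{RW}(\lambda,\theta)$, where
\begin{equation}\label{E2}
 \hat\gamma_{RW}(\lambda,\theta)=\sum_{j=1}^k\tilde W_j\{1+g\,(S_1-C_j)\}T_j,
 \qquad g=\frac{S_1}{2\kappa\lambda+S_2}.
\end{equation}
We allow $\lambda=\infty$, which means $g=0$.

The penalty in \cite{OMKD} is chosen to minimise the mean squared error in the
regression model, and is then averaged over $\theta$. For $q>0$, let
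\begin{equation}\label{E3}
 \lambda_q(\theta)=\frac{S_1\ddot S+S_2\dot S}{2\kappa\,(S_1S_2\,q-\dot S)},
 \qquad
 \bar\lambda_q=\EX\big[\lambda_q(\theta);\ S_1S_2\,q>\dot S\big].
\end{equation}
The optimal penalty \cite[Eqn.\ (27)]{OMKD} has $q=b_{n,k}^2/\gamma^2$. When
$b(t)\sim\gamma\beta t^\rho$, it is estimated by taking
$q=\hat\beta^2(n/k)^{2\hat\rho}$ \cite[Eqn.\ (29)]{OMKD}. The average is
\cite[Eqn.\ (30)]{OMKD}, with the square on $\hat\beta$ restored in the
indicator. Substituting $\lambda=\lambda_q(\theta)$ in Eqn.~(\ref{E2}) gives
\begin{equation}\label{E4}
 g=\frac{S_1S_2\,kq-k\dot S}{S_2^2\,kq+k\ddot S}.
\end{equation}

At the equal weights $W=\one=(1,\dots,1)$ we have $\dot S=0$ and
$k\ddot S=S_2$. Denote the values of $S_1$, $S_2$ and $g$ there by $\bar C$, $V$
and $g_1$. Then
\begin{equation}\label{E5}
 g_1=\frac{\bar C}{\Lambda+V}\le\frac1\Lambda,\qquad
 \Lambda=\begin{cases}
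  2\kappa\lambda&\text{if $\lambda\ge0$ is a statistic},\\
  1/(kq)&\text{if }\lambda=\lambda_q(\theta).
 \end{cases}
\end{equation}
For the optimal penalty, the hypothesis $\sqrt k\,b_{n,k}\to0$ therefore says
exactly that $\Lambda\to\infty$. This is why the Hill limit appears.

\subsubsection{Asymptotic Properties of the Estimator}

From now on, we suppose that Assumptions 1--3 hold and that
\begin{equation}\label{E6}
 \sqrt k\,b_{n,k}\to0,\qquad \hat\rho\to_p\rho,\qquad \alpha(k)\to\infty.
\end{equation}
The last condition is weaker than the standing assumption
$\alpha(k)/k\to\Delta\in(0,1]$ of \cite{OMKD}. It allows $\Delta=0$, with
arbitrarily slow growth. We write $a=\EX\theta_1^\alpha=1/(\alpha+1)$.

The first lemma deals with the sample. For a function $h$ on $[0,1]$, let
$\|h\|$ be the sum of $\sup|h|$ and the total variation of $h$, and put
\[
 G_n(h)=\frac1{\sqrt k}\sum_{j=1}^kh(u_j)(T_j-\gamma).
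\]
In particular, $G_n(1)=\sqrt k(\hat\gamma^H_k-\gamma)$.

\begin{lemma}\label{L1}\
\begin{enumerate}
 \item[i.] There are random variables $M_n=O_p(1)$ such that
 $|G_n(h)|\le M_n\|h\|$ for all $h$ at once.
 \item[ii.] For fixed $h$ with $\|h\|<\infty$, we have
 $G_n(h)\to_dN\big(0,\gamma^2\int_0^1h^2\big)$.
\end{enumerate}
\end{lemma}

Limit laws such as part ii are classical \cite{CDM,BDGS}, and so is the use of
R\'enyi's representation to prove them \cite[Section 3.2]{dHF}. We include a
proof. The main theorem needs part ii only for $h=1$.

The second lemma deals with the weights. Fix a sample with
$\hat\rho\in[2\rho,\rho/2]$. Call a function $\varphi$ on the box
$\prod_j[1-u_j,1]$ \emph{stable} if, for all large $k$,
\[
 |\varphi(W)|\le K,\qquad
 |\varphi(W)-\varphi(W')|\le\frac Kk\sum_{j}|W_j-W_j'|.
\]
Here and in the lemma, all constants depend only on $\rho$.

\begin{lemma}\label{L2}\
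\begin{enumerate}
 \item[i.] $S_1$, $S_2$ and $k\ddot S$ are bounded below by a constant $c>0$.
 The functions $1/\bar W$, $S_1$ and $g$ are stable, for both kinds of penalty
 in Eqn.~(\ref{E5}).
 \item[ii.] If $\varphi$ is stable then, uniformly in $j$,
 \[
  \EX|\varphi-\varphi(\one)|=O(a),\qquad
  \EX(W_j\varphi)=(1-au_j)\,\EX\varphi+O(1/k).
 \]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{TH}
Suppose that Assumptions 1--3 and Eqn.~(\ref{E6}) hold. Let
$q=b_{n,k}^2/\gamma^2$ or, more generally, let $q>0$ be any statistic with
$kq\to_p0$. Then
\begin{equation}\label{E7}
 \sqrt k\,\big(\EX\hat\gamma_{RW}(\lambda,\theta)-\gamma\big)\to_dN(0,\gamma^2)
\end{equation}
for each of the following penalties:
\begin{enumerate}
 \item[(a)] any statistic $\lambda$ with $\lambda\to_p\infty$;
 \item[(b)] $\lambda=\lambda_q(\theta)$;
 \item[(c)] $\lambda=\bar\lambda_q$, whether or not $\lambda_q(\theta)$ is
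 replaced by its positive part before averaging.
\end{enumerate}
\end{theorem}

\begin{cor}\label{COR}
Suppose also that $b(t)\sim\gamma\beta t^\rho$, that $\hat\beta\to_p\beta\ne0$,
and that $(\hat\rho-\rho)\log(n/k)=O_p(1)$. Then Eqn.~(\ref{E7}) holds for the
penalties (b) and (c) with $q=\hat\beta^2(n/k)^{2\hat\rho}$.
\end{cor}

\begin{proof}
These conditions give $kq=O_p(kb_{n,k}^2)=o_p(1)$.
\end{proof}

The next result, which is not needed for Theorem~\ref{TH}, shows that some
restriction on the penalty is unavoidable. Let
\[
 m=\int_0^1u^{-\rho}\,du=\frac1{1-\rho},\qquad
 v=\int_0^1(u^{-\rho}-m)^2\,du=\frac{\rho^2}{(1-2\rho)(1-\rho)^2}.
\]

\begin{prop}\label{PR}
Suppose that Assumptions 1--3 and Eqn.~(\ref{E6}) hold.
\begin{enumerate}
 \item[i.] If $\Lambda\to_pL$ for a constant $L\in[0,\infty)$, then the left
 side of Eqn.~(\ref{E7}) converges in law to
 \[
  N\Big(0,\ \gamma^2\Big\{1+\frac{m^2v}{(L+v)^2}\Big\}\Big).
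 \]
 Hence a non-random penalty $\lambda_n\ge0$ satisfies Eqn.~(\ref{E7}) if and
 only if $\lambda_n\to\infty$.
 \item[ii.] Corollary~\ref{COR} is false without the rate condition on
 $\hat\rho$, even when $\hat\rho$ is non-random and $\hat\beta=\beta$.
 \item[iii.] Let $q=\hat\beta^2(n/k)^{2\hat\rho}$, where $\hat\beta$ is the
 estimator of Gomes and Martins \cite{GM} computed at the same level $k$. Then
 Eqn.~(\ref{E7}) fails for $\lambda=\lambda_q(\theta)$.
\end{enumerate}
\end{prop}

\begin{rem}
The variance in part i is that of the equally weighted ridge estimator of
\cite{BBW}, and we claim no novelty for its form. At $\lambda=0$ it is
$\gamma^2(1-\rho)^2/\rho^2$, and not $\gamma^2$ as stated in
\cite[Remark 9]{OMKD}. The step that fails there for bounded penalties is
\cite[Lemma 6]{OMKD}, according to which the fitted slope is $o_p(k^{-1/2})$.
Nor can the condition on $\alpha$ simply be deleted. For $\alpha=0$ and
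$\lambda=\infty$, the left side of Eqn.~(\ref{E7}) is $G_n(2(1-u))$, whose limit
has variance $4\gamma^2/3$.
\end{rem}

\section{Conclusion}

The regularised estimator is, to first order, the Hill estimator minus $g_1$
times a linear statistic of order $k^{-1/2}$. This has three consequences.
\begin{itemize}
 \item The random weights have no first-order effect once $\alpha(k)\to\infty$.
 \item The optimal penalty and its average give the limit $N(0,\gamma^2)$ under
 the hypotheses of \cite{OMKD}, without the moment condition on $\hat\rho$.
 \item An estimated penalty gives the same limit if $kq\to_p0$. A fixed finite
 penalty never does.
\end{itemize}

\section{Proofs}

Besides textbook probability, we use two standard facts.
\begin{enumerate}
 \item[(F1)] If $Y_1>\dots>Y_n$ is an ordered i.i.d.\ sample with tail function
 $1/y$, $y\ge1$, then $E_j=j\log(Y_j/Y_{j+1})$, $j<n$, are i.i.d.\ standard
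 exponential variables \cite{Renyi}.
 \item[(F2)] Under Assumption 3, $|b|$ is regularly varying with index $\rho$,
 and $\log\ell(t)-d\sim b(t)/\rho$ for some constant $d$
 \cite[Theorems B.2.1, B.2.2]{dHF}. Since $\rho<0$, also
 $\sup_{x\ge t}|b(x)|\sim|b(t)|$ \cite[Theorem 1.5.3]{BGT}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{L1}]
We may take $X_{n-j+1,n}=U(Y_j)$. Put $r_j=\log\ell(Y_j)-d$. By Eqn.~(\ref{E1}),
$T_j=\gamma E_j+j(r_j-r_{j+1})$, so that
\[
 \sum_{j\le i}(T_j-\gamma E_j)=\sum_{j\le i}(r_j-r_{i+1}),\qquad i\le k.
\]
The number of $Y_j$ above $n/(2k)$ is binomial with mean $2k$. By Chebyshev's
inequality, $Y_{k+1}>n/(2k)$ with probability tending to one. On that event,
(F2) gives $\max_{j\le k+1}|r_j|=O(|b_{n,k}|)=o(k^{-1/2})$. Hence
\[
 \max_{i\le k}\Big|\sum_{j\le i}(T_j-\gamma E_j)\Big|=o_p(\sqrt k),
 \qquad
 \max_{i\le k}\Big|\sum_{j\le i}(E_j-1)\Big|=O_p(\sqrt k),
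\]
the second bound being Kolmogorov's inequality. Summation by parts gives
\[
 \Big|\sum_{j\le k}h(u_j)x_j\Big|\le\|h\|\max_{i\le k}\Big|\sum_{j\le i}x_j\Big|
\]
for any real numbers $x_j$. Taking $x_j=T_j-\gamma$ proves part i. Taking
$x_j=T_j-\gamma E_j$ gives
$G_n(h)=\gamma k^{-1/2}\sum_jh(u_j)(E_j-1)+o_p(1)$. Part ii follows from the
central limit theorem: the classical one if $h=1$, and Lindeberg's in general,
since $h$ is bounded and Riemann integrable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
i. We have $1/2\le\bar W\le1$. For large $k$, each of the sets
$\{j:u_j\le1/4\}$ and $\{j:1/2\le u_j\le3/4\}$ has at least $k/5$ elements, and
$\tilde W_j\ge1/(4k)$ on both. The values of $C_j$ on the two sets are separated
by $2^{\hat\rho}-4^{\hat\rho}\ge\delta$, where $\delta>0$ depends only on $\rho$.
So $|S_1-C_j|\ge\delta/2$ throughout one of the sets, and both $S_2$ and
$k\ddot S$ are at least $c=\delta^2/320$. Also $1\ge S_1\ge S_2$, because
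$0\le C_j\le1$.

The averages $k^{-1}\sum_jW_j^sC_j^t$, with $s,t\in\{0,1,2\}$, are stable.
Stability is preserved by sums, by products, and by division by a stable
function bounded away from zero. Thus $1/\bar W$, $S_1$, $S_2$, $k\dot S$ and
$k\ddot S$ are stable. So is $g$, as one sees on dividing its numerator and
denominator by $1+2\kappa\lambda$ in Eqn.~(\ref{E2}), or by $1+kq$ in
Eqn.~(\ref{E4}).

ii. The first bound holds because $\EX|W_j-1|=au_j\le a$. For the second, set
the $j$th argument of $\varphi$ equal to $1$. This changes $\varphi$ by at most
$K/k$ and makes it independent of $W_j$, whose mean is $1-au_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TH}]
We work on the event $\hat\rho\in[2\rho,\rho/2]$, whose probability tends to
one. Consider either kind of penalty in Eqn.~(\ref{E5}). The coefficients of the
$T_j$ in Eqn.~(\ref{E2}) sum to one, so
\[
 \hat\gamma_{RW}(\lambda,\theta)-\gamma=\frac1k\sum_{j}W_j(A-BC_j)(T_j-\gamma),
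 \qquad A=\frac{1+gS_1}{\bar W},\quad B=\frac g{\bar W}.
\]
The functions $A$ and $B$ are stable. Moreover,
$\sum_j|T_j-\gamma|\le k(\hat\gamma_k^H+\gamma)=O_p(k)$. Lemma~\ref{L2}
therefore gives
\[
 \sqrt k\,(\EX\hat\gamma_{RW}-\gamma)=G_n(h_n)+O_p(k^{-1/2}),\qquad
 h_n(u)=(1-au)\big(\EX A-u^{-\hat\rho}\,\EX B\big),
\]
with $\EX A=1+g_1\bar C+O(a)$ and $\EX B=g_1+O(a)$. Every power $u^s$, $s\ge0$,
has norm at most $2$. Hence $h_n$ differs from $1-g_1(u^{-\hat\rho}-\bar C)$ by
$O(a)$ in norm, and Lemma~\ref{L1} yields
\begin{equation}\label{E8}
 \sqrt k\,(\EX\hat\gamma_{RW}-\gamma)
 =G_n(1)-g_1\,G_n(u^{-\hat\rho}-\bar C)+O_p(a+k^{-1/2}).
\end{equation}
By the same lemma, $G_n(1)\to_dN(0,\gamma^2)$ and
$G_n(u^{-\hat\rho}-\bar C)=O_p(1)$. In cases (a) and (b) we have
$0\le g_1\le1/\Lambda\to_p0$, and Eqn.~(\ref{E7}) follows.

Case (c) reduces to (a) once we show that $\bar\lambda_q\to_p\infty$; taking
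positive parts can only increase the average. Let $g$ be as in Eqn.~(\ref{E4}).
The event in Eqn.~(\ref{E3}) is $\{g>0\}$, and on it
$2\kappa\lambda_q=S_1/g-S_2\ge c/g-1$. It is thus enough to show that
$I=\EX[1/g;\,g>0]\to_p\infty$. Note that $\prob(g>0)>0$, since $g$ is continuous
in $\theta$ and equals $g_1>0$ at $\theta=0$.

If $\prob(g>0)=1$, then Jensen's inequality and Lemma~\ref{L2} give
$1/I\le\EX g\le kq+O(a)$, and this bound tends to zero in probability.

Otherwise $I=\infty$. Indeed, resampling all of $\theta$ then changes the
indicator of $\{g>0\}$ with positive probability. As the coordinates can be
resampled one at a time, the same is true of some single coordinate $\theta_j$.
So a set of lines in direction $j$, of positive measure, meets both $\{g>0\}$
and $\{g\le0\}$ inside the open cube. On each such line, $g$ is positive on an
interval and vanishes at an endpoint inside the cube. As $g$ is smooth there,
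the integral of $1/g$ over that interval diverges. Tonelli's theorem gives
$I=\infty$.
\end{proof}

\begin{rem}
If $\alpha(k)/k\to\Delta>0$, then Eqn.~(\ref{E8}) holds for every measurable
penalty $\lambda(\theta)\ge0$, with $\EX g$ in place of $g_1$. Indeed,
$0\le g\le1/c$, so that
$\EX[W_j(A-BC_j)]=1-(C_j-\bar C)\EX g+O(a)$, and now $a=O(1/k)$. For instance,
let $kq\to_p0$ and use $\max\{\lambda_q(\theta),0\}$ without averaging. Then
Eqn.~(\ref{E7}) holds provided that $\prob(\lambda_q(\theta)<0)\to_p0$.
\end{rem}

\begin{proof}[Proof of Proposition~\ref{PR}]
The derivatives of $u^{-\hat\rho}$ and $u^{-\rho}$ are probability densities on
$(0,1)$, so $\|u^{-\hat\rho}-u^{-\rho}\|\to_p0$ by Scheff\'e's lemma. Hence
$\bar C\to_pm$ and $V\to_pv$. By Lemma~\ref{L1} and the Cram\'er--Wold device,
\begin{equation}\label{E9}
 \big(G_n(1),\ G_n(u^{-\hat\rho}-\bar C)\big)\to_d\gamma\,(Z_0,\sqrt v\,Z_1),
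\end{equation}
where $Z_0$ and $Z_1$ are independent standard normal variables. Recall that
Eqn.~(\ref{E8}) was derived with no restriction on $\Lambda$.

i. Here $g_1\to_pm/(L+v)$, and Eqns.~(\ref{E8}) and (\ref{E9}) give the limit.
If a non-random $\lambda_n$ does not tend to infinity, apply this along a
subsequence on which it converges.

ii. Take $k=\lfloor n^{-2\rho/(1-2\rho)}/\log n\rfloor$, $\hat\beta=\beta$ and
$\hat\rho=\rho+(\log n)^{-1/2}$. Then $kb_{n,k}^2$ is of order
$(\log n)^{2\rho-1}$ and tends to zero. However, $kq$ carries the further factor
$\exp\{2\log(n/k)/\sqrt{\log n}\}$, so $kq\to\infty$. Part i, with $L=0$,
applies to $\lambda_q(\theta)$. For large $n$ we also have $S_1S_2q>\dot S$ for
all $\theta$, and
\[
 2\kappa\,kq\,\lambda_q=\frac{S_1k\ddot S+S_2k\dot S}{S_1S_2-k\dot S/(kq)}
\]
is stable, with value $1$ at $\one$. Thus $\bar\lambda_q\sim1/(kq)\to0$, and
part i applies to $\bar\lambda_q$ as well.

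iii. In our notation, the estimator of \cite{GM} at level $k$ is given by
\[
 \hat\beta\Big(\frac nk\Big)^{\hat\rho}
 =\Big(1+\frac1k\Big)^{\hat\rho}\,
 \frac{k^{-1}\sum_j(C_j-\bar C)T_j}{k^{-1}\sum_jC_j(C_j-\bar C)T_j}.
\]
The numerator equals $k^{-1/2}G_n(u^{-\hat\rho}-\bar C)$. The denominator is
$\gamma V+O_p(k^{-1/2})$, by Lemma~\ref{L1}. So $kq\to_dZ_1^2/v$, jointly with
Eqn.~(\ref{E9}). By Eqns.~(\ref{E5}) and (\ref{E8}), the left side of
Eqn.~(\ref{E7}) converges in law to
\[
 \gamma\Big(Z_0-\frac m{\sqrt v}\,\frac{Z_1^3}{1+Z_1^2}\Big),
\]
whose variance exceeds $\gamma^2$.
\end{proof}

\end{document}
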